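\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\newtheorem{rmk}{Remark}[section]

\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\AC}{\operatorname{AC}}
\newcommand{\Att}{\operatorname{Att}}
\newcommand{\src}{\operatorname{src}}

\title{Exact Ternarisation of Fuzzy Semantics for Evidential-Based Higher-Order Set Argumentation Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous t-norm and a continuous negation turn a finite evidential-based higher-order set argumentation framework (EHSAF) into a system of equations over $[0,1]$. Tang proved that the ternarised solutions are exactly the adjacent complete labellings if the negation is standard and the t-norm is zero-divisor-free and $\frac12$-idempotent. We determine all pairs of a continuous t-norm and a continuous negation for which this correspondence holds on every EHSAF, with a separate necessary and sufficient condition for each inclusion. None of the three earlier hypotheses is necessary. For an involutive negation with fixed point $e$, the correspondence holds iff the t-norm is zero-divisor-free and has an idempotent in $(0,e]$. A continuous t-norm satisfies it with some continuous negation iff it is zero-divisor-free or has an infinite strictly decreasing sequence of idempotents. In particular, the Product t-norm satisfies it with an explicit logarithmic negation. For the Product t-norm with the standard negation, where the correspondence fails, we prove that it is $\exists\mathbb{R}$-complete to decide whether a given labelling is recovered. Deciding whether all labellings of a given framework are recovered is then complete for the existential theory of the reals preceded by Boolean universal quantifiers.
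\end{abstract}

\section{Introduction}

In Dung's argumentation frameworks (DAFs) \cite{dung}, a complete labelling classifies each argument as accepted, rejected or undecided \cite{caminada}. Gabbay's equational approach \cite{gabbay} replaces these statuses by numbers in $[0,1]$ that solve a system of equations. Tang, Wu and Zhou \cite{twz1,twz2} derive such systems from formulas of fuzzy propositional logic. The numerical and qualitative views are linked by \emph{ternarisation}, which keeps the values $0$ and $1$ and reads every other value as undecided.

The evidential-based higher-order set argumentation framework (EHSAF) of Tang \cite{tang} adds evidential support, interactions that target other interactions, and collective sources. The study of its fuzzy semantics culminates in a ternarisation theorem \cite[Theorem~15]{tang}. Suppose that the negation is $1-x$ and that the continuous t-norm $\otimes$ is zero-divisor-free and satisfies $\frac12\otimes\frac12=\frac12$. Then the ternarised fuzzy models of every EHSAF are precisely its adjacent complete labellings.

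Under these hypotheses, each adjacent complete labelling is already a fuzzy model. The correspondence needs much less, because undecided elements may take any values in $(0,1)$. Some condition is needed, however: the Product t-norm with the standard negation loses complete labellings of DAFs \cite{gr}. To our knowledge, the work so far, including the subsequent paper \cite{tangquad}, gives only sufficient conditions and individual counterexamples.

In this paper, we find the exact conditions. Let $\otimes$ be a continuous t-norm with powers $x^{(k)}$, and let $N$ be a continuous negation with fixed point $e$. The negation need not be involutive or strictly decreasing. Put
\[
C_k(x)=N(N(x))^{(k)},\qquad D_k(x)=N\bigl(N(x)^{(k)}\bigr),
\]
and let $Z$ be the set of points that some iterate of some $C_k$ sends to $0$. Our main result, Theorem~\ref{thm:main}, states that the correspondence holds for all EHSAFs iff both of the following hold:
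\begin{itemize}
\item[(S)] $D_k(x)<x$ for all $k\ge1$ and all $x\in Z\setminus\{0\}$;
\item[(L)] for every $k\ge1$ there is $p\in(0,e]$ with $C_k(p)\ge p$.
\end{itemize}

Throughout, frameworks are finite, and t-norms and negations are continuous. We obtain the following results.
\begin{enumerate}
\item Condition (S) holds iff every fuzzy model ternarises to an adjacent complete labelling. Condition (L) holds iff every adjacent complete labelling arises in this way. All maximally decided adjacent complete labellings arise iff $e\notin Z$ (Sections 4.1--4.2).
\item For an involutive negation, (S) says that $\otimes$ is zero-divisor-free, and (L) says that $\otimes$ has an idempotent in $(0,e]$. For any pair satisfying (S) but not (L), it is coNP-hard to recognise the frameworks on which the correspondence survives (Section 4.3).
\item We characterise the t-norms that satisfy the correspondence with some negation. For a zero-divisor-free t-norm, it suffices to change the standard negation on an arbitrarily short interval (Section 4.4).
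\item The G\"odel t-norm satisfies the correspondence with every negation, the Product t-norm with some, and the {\L}ukasiewicz t-norm with none. With the standard negation, deciding whether a labelling of an EHSAF is recovered is $\exists\mathbb{R}$-complete for Product and NP-complete for {\L}ukasiewicz. For Product we also determine the complexity of deciding the correspondence on a given framework (Section 5).
\end{enumerate}

Section 2 fixes the definitions, and Section 3 reduces the problem to DAFs and develops the tools. Section 4 proves the characterisations, and Section 5 treats the three basic t-norms. Related work and conclusions follow in Sections 6 and 7.

\section{Preliminaries}

\subsection{Fuzzy Operations}

A \emph{t-norm} $\otimes$ is a commutative, associative, non-decreasing operation on $[0,1]$ with unit $1$ \cite{kmp}. Hence $x\otimes y\le\min\{x,y\}$. We write $x^{(k)}$ for the $\otimes$-product of $k$ copies of $x$. Empty products equal $1$. A point $x$ is \emph{idempotent} if $x\otimes x=x$. The t-norm is \emph{zero-divisor-free} if $x\otimes y>0$ whenever $x,y>0$. Otherwise, taking the smaller of two zero divisors gives $u>0$ with $u\otimes u=0$.

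A \emph{negation} is a non-increasing map $N:[0,1]\to[0,1]$ with $N(0)=1$ and $N(1)=0$. It is \emph{strict} if it is continuous and strictly decreasing, and \emph{involutive} if $N(N(x))=x$ for all $x$. The \emph{standard negation} is $1-x$.

A \emph{pair} $(\otimes,N)$ always consists of a continuous t-norm and a continuous negation. Since $N(x)-x$ is continuous and strictly decreasing, $N$ has a unique fixed point $e$, and $0<e<1$.

\subsection{Syntax and Semantics of EHSAFs}

\begin{defn}[EHSAF \cite{tang}]
An EHSAF is a tuple $\mathcal F=(\mathbf A,\mathbf R_a,\mathbf R_e,\mathbf U,\mathbf P)$. The finite set $\mathbf U$ is the disjoint union of the arguments $\mathbf A$, the attacks $\mathbf R_a$ and the supports $\mathbf R_e$. The elements of $\mathbf P\subseteq\mathbf U$ are called prima-facie. Each interaction $r\in\mathbf R_a\cup\mathbf R_e$ has a non-empty source $\src(r)\subseteq\mathbf U\setminus\{r\}$ and a target in $\mathbf U$. We write $\mathcal K_\beta$ and $\mathcal T_\beta$ for the sets of attacks and of supports with target $\beta$.
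\end{defn}

\begin{defn}[Models and Adjacent Complete Labellings \cite{tang}]\label{def:model}
Fix a pair $(\otimes,N)$. For $v:\mathbf U\to[0,1]$ and an interaction $r$, put $v[r]=v(r)\otimes\bigotimes_{\gamma\in\src(r)}v(\gamma)$. The assignment $v$ is a \emph{model} of $\mathcal F$ if, for every $\beta\in\mathbf U$,
\begin{equation}\label{eq:ehsaf}
v(\beta)=\Bigl(\bigotimes_{r\in\mathcal K_\beta}N(v[r])\Bigr)\otimes
\begin{cases}
1,&\beta\in\mathbf P,\\
N\bigl(\bigotimes_{r\in\mathcal T_\beta}N(v[r])\bigr),&\beta\notin\mathbf P.
\end{cases}
\end{equation}
An \emph{adjacent complete labelling} is a $\{0,\frac12,1\}$-valued solution of \eqref{eq:ehsaf} for the pair $(\min,1-x)$. The sets of models and of adjacent complete labellings are denoted by $\Mod(\mathcal F)$ and $\AC(\mathcal F)$.
\end{defn}

\begin{rmk}
The presentation in \cite{tang} adds auxiliary elements with fixed values. Substituting these values into its continuous fuzzy operator-based equational system gives \eqref{eq:ehsaf}. Our description of $\AC(\mathcal F)$ is \cite[Theorem~1]{tang}. By \cite[Theorem~6]{tang}, the solutions of \eqref{eq:ehsaf} are also the models of the normal encoding, with $\bigvee_i\varphi_i$ read as $\neg\bigwedge_i\neg\varphi_i$. For a non-involutive negation this reading matters, and all our statements refer to \eqref{eq:ehsaf}.
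\end{rmk}

For 3-valued labellings, write $\lambda\sqsubseteq\mu$ if $\mu(\beta)=\lambda(\beta)$ whenever $\lambda(\beta)\ne\frac12$. A \emph{maximal labelling} of $\mathcal F$ is a $\sqsubseteq$-maximal member of $\AC(\mathcal F)$.

A DAF is an EHSAF without supports in which every element is prima-facie and every attack goes from a single argument to an argument. Its attacks always have value $1$, so we consider values of arguments only. If $\Att(a)$ denotes the set of attackers of $a$, then \eqref{eq:ehsaf} becomes
\begin{equation}\label{eq:daf}
v(a)=\Phi(v)(a),\qquad\text{where}\quad \Phi(v)(a)=\bigotimes_{b\in\Att(a)}N(v(b)).
\end{equation}
The adjacent complete labellings of a DAF are its usual complete labellings: an argument has label $1$ iff all its attackers have label $0$, and label $0$ iff some attacker has label $1$.

A set $E$ of arguments is \emph{admissible} if every attacker of a member of $E$ lies outside $E$ and is attacked by a member of $E$. We use two standard facts about DAFs \cite{dung,caminada}. A complete labelling $\lambda$ is maximal iff $\lambda^{-1}(1)$ is an inclusion-maximal admissible set. There is a $\sqsubseteq$-least complete labelling, the \emph{grounded} labelling, and it is computable in polynomial time.

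\subsection{Ternarisation}

Let $T_3(0)=0$, $T_3(1)=1$, and $T_3(x)=\frac12$ for $0<x<1$. We apply $T_3$ pointwise to assignments. A labelling $\lambda\in\AC(\mathcal F)$ \emph{lifts} if $\lambda=T_3(v)$ for some $v\in\Mod(\mathcal F)$.

\begin{defn}[Sound, Full and Exact Pairs]\label{def:props}
A pair $(\otimes,N)$ is:
\begin{enumerate}
\item \emph{sound} if $T_3(\Mod(\mathcal F))\subseteq\AC(\mathcal F)$ for every EHSAF $\mathcal F$;
\item \emph{full} if every adjacent complete labelling of every EHSAF lifts;
\item \emph{weakly full} if every maximal labelling of every EHSAF lifts;
\item \emph{exact} if it is sound and full.
\end{enumerate}
\end{defn}

\section{Reduction to DAFs and Basic Tools}

Fix a pair $(\otimes,N)$.

\subsection{Flattening of EHSAFs}

We first translate EHSAFs into DAFs. The translation must not insert double negations, since $N\circ N$ need not be the identity.

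\begin{defn}[Flattening]
The DAF $\mathcal F^\flat$ has as arguments the elements of $\mathbf U$, a new argument $\hat r$ for each interaction $r$, and a new argument $n_\beta$ for each $\beta\in\mathbf U\setminus\mathbf P$. For $\beta\in\mathbf U$, the set $\Att(\beta)$ consists of all $\hat r$ with $r\in\mathcal K_\beta$, together with $n_\beta$ if $\beta\notin\mathbf P$. Moreover,
\[
\Att(n_\beta)=\{\hat r\mid r\in\mathcal T_\beta\},\qquad
\Att(\hat r)=\bigcup_{\gamma\in\{r\}\cup\src(r)}\Att(\gamma).
\]
\end{defn}

\begin{lem}[Flattening Preserves Both Semantics]\label{lem:flat}
Restriction to $\mathbf U$ is a bijection $\Mod(\mathcal F^\flat)\to\Mod(\mathcal F)$ and a $\sqsubseteq$-isomorphism $\AC(\mathcal F^\flat)\to\AC(\mathcal F)$. Consequently, each property in Definition~\ref{def:props} holds for all EHSAFs iff it holds for all DAFs.
\end{lem}

\begin{proof}
Each interaction has one target, so the sets $\Att(\gamma)$ with $\gamma\in\mathbf U$ are pairwise disjoint. Hence, for every assignment $v$ on $\mathcal F^\flat$,
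\[
\Phi(v)(\hat r)=\bigotimes_{\gamma\in\{r\}\cup\src(r)}\Phi(v)(\gamma).
\]
In the presence of the equations \eqref{eq:daf} for the elements of $\mathbf U$, the equations for the new arguments are therefore equivalent to
\begin{equation}\label{eq:ext}
v(\hat r)=v[r],\qquad v(n_\beta)=\bigotimes_{r\in\mathcal T_\beta}N(v[r]).
\end{equation}
In the presence of \eqref{eq:ext}, equation \eqref{eq:daf} for $\beta\in\mathbf U$ is exactly \eqref{eq:ehsaf}. This gives the bijection of models.

The same argument for $(\min,1-x)$ gives the bijection of labellings. These two operations preserve $\{0,\frac12,1\}$ and are $\sqsubseteq$-monotone, so both restriction and the extension \eqref{eq:ext} preserve $\sqsubseteq$. The last assertion follows because $T_3$ commutes with restriction and every DAF is an EHSAF.
\end{proof}

\subsection{Test Maps and the Collapse Set}

\begin{defn}[Test Maps and Collapse Set]
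For $k\ge1$, put $g_k(x)=N(x)^{(k)}$. The \emph{test maps} are $C_k=g_k\circ g_1$ and $D_k=g_1\circ g_k$. Writing $C_k^m$ for the $m$-th iterate of $C_k$, define
\begin{align*}
Z&=\{x\in[0,1]\mid C_k^m(x)=0\text{ for some }k,m\ge1\},\\
W&=\{y\in[0,1]\mid g_k(y)\in Z\text{ for some }k\ge1\},
\end{align*}
and $\zeta=\sup Z$. We call $Z$ the \emph{collapse set}.
\end{defn}

Thus $g_k(x)$ is the value of an argument with $k$ attackers of value $x$. The test maps are continuous and non-decreasing, and they fix $0$ and $1$. Also $C_{k+1}\le C_k$.

\begin{lem}[Properties of the Collapse Set]\label{lem:Z}\leavevmode
\begin{enumerate}
\item $Z$ is downward closed, $0\in Z$, $1\notin Z$, and $1\in W$.
\item If $C_k(x)\in Z$, then $x\in Z$.
\item $C_k^m(\zeta)\ge\zeta$ for all $k,m\ge1$.
\item If $e\notin Z$, then $Z\cap W=\varnothing$.
\item If $\otimes$ is zero-divisor-free and $N$ maps $(0,1)$ into $(0,1)$, then $Z=\{0\}$.
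\end{enumerate}
\end{lem}

\begin{proof}
(1) The maps $C_k$ are non-decreasing and fix $0$ and $1$, and $g_1(1)=0$.

(2) If $C_j^m(C_k(x))=0$ and $l=\max\{j,k\}$, then $C_l^{m+1}(x)=0$.

(3) For $x\notin Z$, part (2) gives $C_k^m(x)\notin Z$, so $C_k^m(x)\ge\zeta$. The complement of $Z$ is non-empty and has infimum $\zeta$. The claim follows by continuity.

(4) We have $Z\subseteq[0,e)$. Suppose that $y\le e$ and $g_k(y)\in Z$. Then $C_k(e)=g_k(e)\le g_k(y)$, so $e\in Z$ by (1) and (2), a contradiction. Hence $W\subseteq(e,1]$.

(5) Under these assumptions, every $C_k$ maps $(0,1)$ into $(0,1)$.
\end{proof}

In a model, the values in $Z$ behave like rejection and the values in $W$ like acceptance.

\begin{lem}[Propagation]\label{lem:prop}
Let $v$ be a model of a DAF.
\begin{enumerate}
\item If $v(a)\in Z$, then some attacker $b$ of $a$ has $v(b)\in W$.
\item If $v(b)\in W$, then every attacker $c$ of $b$ has $v(c)\in Z$.
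\end{enumerate}
\end{lem}

\begin{proof}
(1) Since $v(a)\ne1$, the argument $a$ has $k\ge1$ attackers. Let $b$ be one with the largest value. Then $g_k(v(b))\le v(a)$, so $g_k(v(b))\in Z$.

(2) Choose $k$ with $g_k(v(b))\in Z$. From $v(b)\le N(v(c))$ we get $C_k(v(c))\le g_k(v(b))$. Now apply Lemma~\ref{lem:Z}(1) and (2).
\end{proof}

\begin{lem}[Realisation of Test Maps]\label{lem:real}\leavevmode
\begin{enumerate}
\item Every fixed point of a non-empty composition of test maps is the value of an argument in a model of some DAF.
\item Let $a$ be an argument of a DAF $G$, and let $k,m\ge1$. There is a DAF $G'$ extending $G$, with an argument $a'$, such that restriction gives bijections $\Mod(G')\to\Mod(G)$ and $\AC(G')\to\AC(G)$. Every $v\in\Mod(G')$ satisfies $v(a')=C_k^m(v(a))$, and every $\lambda\in\AC(G')$ satisfies $\lambda(a')=\lambda(a)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Write the composition as $g_{k_{n-1}}\circ\dots\circ g_{k_0}$, and let $y_0$ be a fixed point. Put $y_{i+1}=g_{k_i}(y_i)$, so that $y_n=y_0$. Take disjoint layers $L_0,\dots,L_{n-1}$ with $|L_i|=k_i$. Let every member of $L_i$ attack every member of $L_{i+1}$, with indices modulo $n$. Giving the value $y_i$ to all members of $L_i$ defines a model.

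(2) Start with the layer $\{a\}$ and append $2m$ new layers of sizes $k,1,\dots,k,1$. Each new argument is attacked by exactly the members of the preceding layer. Let $a'$ be the member of the last layer. The equations of $G$ are unchanged, and the new values and labels are determined layer by layer as stated.
\end{proof}

\section{Exact Relationships between Fuzzy and 3-Valued Semantics}

\subsection{From Models to Labellings}

\begin{thm}[Characterisation of Sound Pairs]\label{thm:sound}
A pair $(\otimes,N)$ is sound iff
\begin{equation}\tag{S}
D_k(x)<x\quad\text{for all }k\ge1\text{ and all }x\in Z\setminus\{0\}.
\end{equation}
\end{thm}

\begin{proof}
($\Leftarrow$) By Lemma~\ref{lem:flat}, it suffices to consider a model $v$ of a DAF. Suppose that $v$ takes a value in $Z$, and let $x=v(a)$ be the largest such value. By Lemma~\ref{lem:prop}, $a$ has an attacker $b$ all of whose attackers have values in $Z$, and hence values at most $x$. For $k=\max\{1,|\Att(b)|\}$ we obtain $v(b)\ge g_k(x)$. Therefore
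\[
x=v(a)\le N(v(b))\le D_k(x),
\]
and (S) forces $x=0$.

Thus $v(a)\in Z$ iff $v(a)=0$. If $v(b)\in W$, then all attackers of $b$ have value $0$ by Lemma~\ref{lem:prop}(2), so $v(b)=1$. Thus $v(b)\in W$ iff $v(b)=1$. Lemma~\ref{lem:prop} now says that an argument of value $0$ has an attacker of value $1$, and that all attackers of an argument of value $1$ have value $0$. Both converses follow from \eqref{eq:daf}. Hence $T_3(v)$ is complete.

($\Rightarrow$) Assume that the pair is sound, and put $I=Z\setminus\{0\}$. This is a possibly empty subinterval of $(0,1)$.

\smallskip\noindent\textbf{Step 1: no non-empty composition of test maps has a fixed point in $I$.}
Otherwise Lemma~\ref{lem:real}(1) gives a model $v$ of a DAF with $v(a)\in I$ for some $a$. Choose $k,m$ with $C_k^m(v(a))=0$, and extend $v$ to the DAF $G'$ of Lemma~\ref{lem:real}(2). Then $T_3(v)$ labels $a$ with $\frac12$ and $a'$ with $0$. It is therefore not complete, contrary to soundness.

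\smallskip\noindent\textbf{Step 2: a violation of (S) produces such a fixed point.}
Suppose that $D_k(u)\ge u$ for some $u\in I$. By Step 1 and the intermediate value theorem,
\begin{equation}\label{eq:up}
D_k(x)>x\quad\text{for all }x\in I.
\end{equation}
Choose $\varphi=C_j^m$ with $\varphi(u)=0$. Lemma~\ref{lem:Z}(3) gives $\varphi(\zeta)\ge\zeta\ge u>0$. Since $\zeta$ lies in the closure of $Z$, some $w\in Z$ has $\varphi(w)>0$. Monotonicity gives $w>u$.

Consider $y_n=D_k^n(\varphi(w))$ for $n\ge0$. If all $y_n$ were at most $w$, then by \eqref{eq:up} they would increase inside $(0,w]\subseteq I$. Their limit would be a fixed point of $D_k$ in $(0,w]$, which is impossible. So $y_n>w$ for some $n$. The map $\theta=D_k^n\circ\varphi$ then satisfies
\[
\theta(u)=0<u,\qquad\theta(w)>w.
\]
It has a fixed point in $(u,w)\subseteq I$, contradicting Step 1.
\end{proof}

\begin{rmk}
If $Z=\{0\}$, then (S) is vacuous. By Lemma~\ref{lem:Z}(5), we recover the soundness theorem for zero-divisor-free t-norms \cite[Theorem~13]{tang} whenever $N$ maps $(0,1)$ into itself. The proof in \cite{tang} uses this property of $N$ without stating it, and it cannot simply be omitted. For the Product t-norm and $N(x)=\max\{0,1-2x\}$, we have $e=\frac13$, $C_2(e)=\frac19$ and $C_2(\frac19)=0$. Hence $e\in Z$, while $D_1(e)=e$, so this pair is not sound.
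\end{rmk}

\subsection{From Labellings to Models}

For $k\ge1$, let $H_k$ be the DAF with arguments $h,a,b_1,\dots,b_k$ and
\[
\Att(h)=\{h\},\qquad \Att(a)=\{h,b_1,\dots,b_k\},\qquad \Att(b_i)=\{a\}.
\]
Every argument is attacked, so the constant labelling $\frac12$ is complete. Consider the condition
\begin{equation}\tag{L$_k$}
C_k(p)\ge p\quad\text{for some }p\in(0,e].
\end{equation}
Condition (L) says that (L$_k$) holds for all $k\ge1$.

\begin{thm}[Characterisation of Full Pairs]\label{thm:full}
Let $(\otimes,N)$ be a pair and $k\ge1$.
\begin{enumerate}
\item If \textup{(L$_k$)} holds, then every complete labelling of every DAF of in-degree at most $k$ lifts.
\item If the constant labelling $\frac12$ of $H_k$ lifts, then \textup{(L$_k$)} holds.
\end{enumerate}
Consequently, the pair is full iff \textup{(L)} holds.
\end{thm}

\begin{proof}
(1) Take $p$ as in (L$_k$). Then $0<p\le e\le N(p)$. Also $N(p)<1$, since otherwise $C_k(p)=0<p$. Given a complete labelling $\lambda$, let $B$ be the set of assignments $v$ such that
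\[
v(a)=\lambda(a)\ \text{ if }\lambda(a)\in\{0,1\},\qquad v(a)\in[p,N(p)]\ \text{ if }\lambda(a)=\tfrac12.
\]
This set is non-empty, compact and convex, and all its members ternarise to $\lambda$.

Let $v\in B$. If $\lambda(a)=1$, all attackers of $a$ have value $0$, so $\Phi(v)(a)=1$. If $\lambda(a)=0$, some attacker has value $1$, so $\Phi(v)(a)=0$. If $\lambda(a)=\frac12$, then between $1$ and $k$ attackers have label $\frac12$, and the others have label $0$. The former contribute factors in $[N(N(p)),N(p)]$, and the latter contribute factors $1$. Hence
\[
p\le N(N(p))^{(k)}\le\Phi(v)(a)\le N(p).
\]
So the continuous map $\Phi$ sends $B$ into $B$. Brouwer's theorem gives a model in $B$.

(2) Let $v$ be a lift and put $p=v(a)>0$. Then $v(h)=e$ and $v(b_i)=N(p)$, so $p=e\otimes C_k(p)$. Hence $p\le e$ and $p\le C_k(p)$.

The last assertion follows from (1), (2) and Lemma~\ref{lem:flat}.
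\end{proof}

\begin{thm}[Characterisation of Weakly Full Pairs]\label{thm:weak}
A pair $(\otimes,N)$ is weakly full iff $e\notin Z$. In particular, every sound pair is weakly full.
\end{thm}

\begin{proof}
Suppose that $C_k^m(e)=0$. Apply Lemma~\ref{lem:real}(2) to a single self-attacking argument. The resulting DAF has exactly one complete labelling, which is maximal and labels $a'$ with $\frac12$. Its only model has $v(a')=0$, so this labelling does not lift.

Conversely, let $e\notin Z$. By Lemma~\ref{lem:flat}, it suffices to lift a maximal labelling $\lambda$ of a DAF. As in the preceding proof, $\Phi$ preserves the set of assignments that agree with $\lambda$ wherever $\lambda\ne\frac12$. Brouwer's theorem gives a model $v$ in this set.

Put $E=\{a\mid v(a)\in W\}$. By Lemma~\ref{lem:prop}, every attacker of a member of $E$ has its value in $Z$ and is attacked by a member of $E$. By Lemma~\ref{lem:Z}(4), it lies outside $E$. Thus $E$ is admissible. It contains the maximal admissible set $\lambda^{-1}(1)$, so $E=\lambda^{-1}(1)$. If $v(a)=1$, then $a\in E$ and $\lambda(a)=1$. If $v(a)=0$, then a member of $E$ attacks $a$ by Lemma~\ref{lem:prop}(1), so $\lambda(a)=0$. Hence $T_3(v)=\lambda$.

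Finally, $D_1(e)=e$, so (S) implies $e\notin Z$.
\end{proof}

\subsection{The Exact Correspondence}

\begin{thm}[Exact Ternarisation]\label{thm:main}
For a continuous t-norm $\otimes$ and a continuous negation $N$, the following are equivalent:
\begin{enumerate}
\item $T_3(\Mod(\mathcal F))=\AC(\mathcal F)$ for every EHSAF $\mathcal F$;
\item $T_3(\Mod(G))=\AC(G)$ for every DAF $G$;
\item conditions \textup{(S)} and \textup{(L)} hold.
\end{enumerate}
\end{thm}

\begin{proof}
Combine Lemma~\ref{lem:flat} with Theorems~\ref{thm:sound} and \ref{thm:full}.
\end{proof}

\begin{cor}[Involutive Negations]\label{cor:inv}
Let $(\otimes,N)$ be a pair with $N$ involutive.
\begin{enumerate}
\item The pair is sound iff $\otimes$ is zero-divisor-free.
\item It is full iff $\otimes$ has an idempotent in $(0,e]$. This holds iff the constant labelling $\frac12$ of the four-argument DAF $H_2$ lifts.
\item It is weakly full iff $e^{(k)}>0$ for all $k$.
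\end{enumerate}
In particular, a continuous t-norm is exact with the standard negation iff it is zero-divisor-free and has an idempotent in $(0,\frac12]$.
\end{cor}

\begin{proof}
Here $C_k(x)=x^{(k)}$, so $Z$ consists of the points having a power equal to $0$. Theorem~\ref{thm:weak} gives (3). Since $D_1$ is the identity, (S) holds iff $Z=\{0\}$, which gives (1). Condition (L$_2$) says that some $p\in(0,e]$ is idempotent, and such a $p$ witnesses every (L$_k$). Theorem~\ref{thm:full} now gives (2).
\end{proof}

The ternarisation theorem of \cite{tang} is the sufficiency part of the last assertion in the case where the idempotent is $\frac12$.

\begin{exmp}
Let $x\otimes y$ be $4xy$ on $[0,\frac14]^2$, $\max\{\frac14,x+y-1\}$ on $[\frac14,1]^2$, and $\min\{x,y\}$ elsewhere. This ordinal sum is a continuous zero-divisor-free t-norm with idempotent $\frac14$. It is exact with the standard negation, although $\frac12\otimes\frac12=\frac14$.
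\end{exmp}

When a sound pair is not exact, the frameworks on which the correspondence survives are hard to recognise.

\begin{thm}[Dichotomy for Sound Pairs]\label{thm:conp}
Fix a sound pair. Either it is exact, or it is coNP-hard to decide whether a given DAF $G$ satisfies $T_3(\Mod(G))=\AC(G)$.
\end{thm}

\begin{proof}
If the pair is not exact, then (L$_k$) fails for some $k$. Given a CNF formula, build $G$ as follows. Complementary literals attack each other. Each clause is attacked by its literals. An argument $f$ is attacked by all clauses, and an argument $u$ is attacked by $f$. Finally, add $H_k$ and let $u$ attack $b_1,\dots,b_k$.

Suppose that the formula is satisfiable. A satisfying assignment gives a complete labelling with $\lambda(u)=0$ and with label $\frac12$ throughout $H_k$. A lift would restrict to a lift of the constant labelling of $H_k$. This is impossible by Theorem~\ref{thm:full}(2).

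Suppose that the formula is unsatisfiable, and let $\lambda$ be complete. The labels of the literals determine those of the clauses, $f$ and $u$. We have $\lambda(u)\ne0$, since otherwise the literals labelled $1$ would satisfy every clause. Also $\lambda(h)=\frac12$. Hence neither $a$ nor any $b_i$ has label $1$, so $\lambda(a)=\frac12$, and the labels of the $b_i$ are determined too. Thus a complete labelling is determined by its values on the literals.

Give each literal the value prescribed by $\lambda$, with $\frac12$ replaced by $e$. This satisfies the equations of the literals. Brouwer's theorem, applied to the remaining coordinates, gives a model $v$ with these values. By soundness $T_3(v)$ is complete. It agrees with $\lambda$ on the literals, so $T_3(v)=\lambda$. Hence the equality holds for $G$ iff the formula is unsatisfiable.
\end{proof}

\subsection{Correspondence under a Suitable Negation}

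\begin{thm}[T-Norms Admitting Exact Ternarisation]\label{thm:which}
Let $\otimes$ be a continuous t-norm.
\begin{enumerate}
\item Suppose that $\otimes$ is zero-divisor-free and $0<\varepsilon<\frac12$. Then $(\otimes,N)$ is exact for some strict negation $N$ that equals $1-x$ on $[\varepsilon,1]$.
\item Suppose that $\otimes$ has zero divisors. Then the following are equivalent:
\begin{enumerate}
\item $(\otimes,N)$ is exact for some continuous negation $N$;
\item $(\otimes,N)$ is sound for some continuous negation $N$;
\item $\otimes$ has an infinite strictly decreasing sequence of idempotents.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
(1) Put $u_k=2^{-k}\varepsilon$ for $k\ge0$. Put $p_0=\varepsilon$ and $p_k=2^{-k}u_k^{(k)}$ for $k\ge1$. The $p_k$ are positive and decrease strictly to $0$. Define $N(x)=1-x$ on $[\varepsilon,1]$, $N(p_k)=1-u_k$ and $N(0)=1$, and interpolate linearly on each $[p_{k+1},p_k]$. This is a strict negation with $e=\frac12$. Condition (S) holds by Lemma~\ref{lem:Z}(5). Since $N(N(p_k))=u_k$, we have $C_k(p_k)=u_k^{(k)}\ge p_k$ for $k\ge1$. So (L) holds.

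(2) Fix $u>0$ with $u\otimes u=0$. The implication (a)$\Rightarrow$(b) is immediate.

\smallskip\noindent\textbf{(b)$\Rightarrow$(c).}
For small $x>0$ we have $N(N(x))\le u$, and so $C_2(x)=0$. Hence $\zeta>0$. For $0<x<\zeta$, let $d(x)$ be the limit of the non-increasing sequence $N(x)^{(k)}$. By continuity, $d(x)\otimes d(x)=\lim_kN(x)^{(2k)}=d(x)$. Condition (S) and Lemma~\ref{lem:Z}(3) give
\[
N(d(x))=\lim_kD_k(x)\le x<\zeta\le N(N(\zeta)).
\]
Since $N$ is non-increasing, it follows that $N(\zeta)<d(x)\le N(x)$. Letting $x$ tend to $\zeta$ shows that the idempotents accumulate at $N(\zeta)$ from above.

\smallskip\noindent\textbf{(c)$\Rightarrow$(a).}
Let $1>c_1>c_2>\cdots$ be idempotents with limit $c$. Then $c$ is idempotent. Every positive idempotent exceeds $u$, so $c>0$.

Let $N$ be affine on $[0,c]$, with $N(0)=1$ and $N(c)=c$. Put $x_0=0$, and for $n\ge1$ let $x_n\in(0,c)$ satisfy $N(x_n)=c_n$. The $x_n$ increase strictly to $c$. On $(c,1]$, put $N(c_n)=x_{n-1}$, interpolate linearly on each $[c_{n+1},c_n]$, and put $N=0$ on $[c_1,1]$. This defines a continuous negation with $e=c$.

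We have $C_k(c)=c$ for all $k$. Thus (L) holds and $Z\subseteq[0,c)$. Each $x\in(0,c)$ lies in some $(x_{n-1},x_n]$. Then $N(x)\ge c_n$, so $N(x)^{(k)}\ge c_n$ and
\[
D_k(x)\le N(c_n)=x_{n-1}<x.
\]
Hence (S) holds.
\end{proof}

For example, the t-norm that equals $\max\{0,x+y-\frac14\}$ on $[0,\frac14]^2$ and $\min$ elsewhere has zero divisors and satisfies (c). So zero-divisor-freeness is not necessary for exactness.

\section{Key Instances}

\subsection{The G\"odel T-Norm}

\begin{cor}
The pair $(\min,N)$ is exact for every continuous negation $N$.
\end{cor}

\begin{proof}
Here $C_k=D_k=N\circ N$, and $p=e$ witnesses (L). If $x>0$ and $N(N(x))\ge x$, then all iterates of $N\circ N$ at $x$ are at least $x$, so $x\notin Z$. This proves (S).
\end{proof}

\subsection{The Product T-Norm}

In this subsection, $x\otimes y=xy$. With any strict negation the pair is sound, by Lemma~\ref{lem:Z}(5) and Theorem~\ref{thm:sound}. With an involutive negation it is never full, by Corollary~\ref{cor:inv}.

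\subsubsection{Non-Involutive Negations}

\begin{cor}[An Exact Product Semantics]
The Product t-norm is exact with the strict negation
\[
N(x)=\frac{-\ln x}{1-\ln x}\quad(0<x\le1),\qquad N(0)=1.
\]
\end{cor}

\begin{proof}
For $0<p<1$, put $X=-\ln p$. Then $-\ln N(p)=\ln(1+1/X)\ge1/(1+X)$. Since $y/(1+y)$ increases with $y$, we get $N(N(p))\ge1/(2+X)$. For fixed $k$ and large $X$, therefore, $C_k(p)\ge(2+X)^{-k}\ge\exp(-X)=p$. So (L) holds.
\end{proof}

In this semantics attacks accumulate: every further attacker of positive value lowers a positive right-hand side of \eqref{eq:daf}. Nevertheless, no labelling is lost.

\begin{exmp}[No Finite Family of Frameworks Tests Exactness]
For an integer $j\ge2$, let $N(x)=1-x^{1/j}$. From $1-y\le(1-y)^{1/j}\le1-y/j$ on $[0,1]$ we obtain
\[
j^{-k}x^{k/j}\le C_k(x)\le x^{k/j}.
\]
Thus \textup{(L$_{j-1}$)} holds and \textup{(L$_{j+1}$)} fails. Given finitely many EHSAFs, choose $j$ larger than all in-degrees in their flattenings. By soundness, Lemma~\ref{lem:flat} and Theorem~\ref{thm:full}, the correspondence holds on each of them, but the pair is not exact.
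\end{exmp}

\subsubsection{The Standard Negation}

Now let $N(x)=1-x$. For this pair, \cite{tang} proves $T_3(\Mod(\mathcal F))\subseteq\AC(\mathcal F)$. We show that whether a labelling lifts can depend on an arbitrary polynomial equation.

\begin{lem}[Encoding of Polynomials]\label{lem:poly}
Let $Q\in\mathbb Z[t_1,\dots,t_n]$ be given by a formula in the variables and $1,+,-,\times$. One can construct in polynomial time a DAF $G_Q$ with distinguished arguments $t_1,\dots,t_n,z$ such that restriction to these arguments gives bijections
\begin{align*}
\AC(G_Q)&\longrightarrow\{0,\tfrac12,1\}^{n+1},\\
\Mod(G_Q)&\longrightarrow\{(t,z)\in[0,1]^{n+1}\mid z(1-z)Q(t)=0\}.
\end{align*}
Consequently, $\lambda\in\AC(G_Q)$ lifts iff $\lambda(z)\ne\frac12$ or $Q$ has a zero $\tau\in[0,1]^n$ with $T_3(\tau_i)=\lambda(t_i)$ for all $i$.
\end{lem}

\begin{proof}
\textbf{Step 1: circuits.}
Call $t_1,\dots,t_n,z$ the inputs. A \emph{circuit} is a sequence of further arguments, each attacked only by inputs, by earlier members, and possibly by itself. Every real assignment to the inputs extends uniquely to a solution of the equations of the circuit. Indeed, let $q$ be the product of $1-v(b)$ over the attackers $b\ne c$ of the next argument $c$. Then $v(c)=q/(1+q)$ if $c$ attacks itself, and $v(c)=q$ otherwise.

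Every 3-valued assignment to the inputs likewise extends uniquely under $(\min,1-x)$. Here $q$ is the corresponding minimum, and the label of $c$ is $\min\{q,\frac12\}$ or $q$, respectively. The map $T_3$ turns products into minima and commutes with $1-x$. It therefore sends the real extension of an input to the 3-valued extension of the ternarised input.

Circuits compute $1$ by an unattacked argument, $\frac12$ by an argument attacked only by itself, and $1-x$ by a single attack. They compute $xy$ by an argument attacked by separate copies of $1-x$ and $1-y$. They compute $x/(1+x)$ by a self-attacking argument that is also attacked by $1-x$. Hence a circuit of constant size computes the mean
\[
M(x,y)=\frac{x+y}{2}=\Bigl(1-\frac12(1-x)\Bigr)\Bigl(1-(1-y)\Bigl(1-\frac{x}{1+x}\Bigr)\Bigr).
\]

\smallskip\noindent\textbf{Step 2: polynomials.}
For each subformula $f$ of $Q$ we compute functions $f^+,f^-:[0,1]^n\to[0,1]$ with $f^+-f^-=2^{-d(f)}f$ for an integer $d(f)\ge0$. For a variable or the constant $1$, use $(f,0)$ and $d(f)=0$. For a product $fg$, use
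\[
\bigl(M(f^+g^+,f^-g^-),\ M(f^+g^-,f^-g^+)\bigr),\qquad d(fg)=d(f)+d(g)+1.
\]
For a sum, first equalise the exponents by multiplying one pair repeatedly by $\frac12$. Then use $(M(f^+,g^+),M(f^-,g^-))$, which raises the common exponent by one. For a difference, first exchange $g^+$ and $g^-$. Each $d(f)$ is at most the number of operations in $f$, so the circuit has at most quadratic size.

\smallskip\noindent\textbf{Step 3: feedback.}
Extend the circuit to compute $1-z'$, where
\begin{align*}
z'&=M\bigl(z(1-Q^-\cdot(1-z)),\ 1-(1-z)(1-Q^+\cdot z)\bigr)\\
&=z+\tfrac12z(1-z)(Q^+-Q^-).
\end{align*}
Make the argument computing $1-z'$ the only attacker of $z$. For each $i$, add a new argument $\bar t_i$, and let $t_i$ and $\bar t_i$ attack each other. This defines $G_Q$.

The two-cycles leave the $t_i$ unconstrained, and the equation of $z$ is $z=z'$. This gives the bijection for models. Next, take any input in $\{0,\frac12,1\}^{n+1}$ and evaluate the circuit over the reals. If $z\in\{0,1\}$, then $z'=z$. If $z=\frac12$, then $\frac38\le z'\le\frac58$. In both cases $T_3(z')=z$. By Step 1, the unique 3-valued extension therefore satisfies the equation of $z$. This gives the bijection for labellings.

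The last assertion follows because $T_3(v)$ is complete for every model $v$, and a complete labelling is determined by its restriction to the inputs.
\end{proof}

The class $\exists\mathbb R$ consists of the problems that reduce, by polynomial-time many-one reductions, to the truth of sentences $\exists y\in\mathbb R^n\,\Psi(y)$. Here $\Psi$ is a quantifier-free formula in the language of ordered rings. We write $\forall_{\mathrm B}\exists\mathbb R$ for the class defined in the same way by sentences
\begin{equation}\label{eq:sentence}
\forall b\in\{0,1\}^m\ \exists y\in\mathbb R^n\ \Psi(b,y).
\end{equation}
This class contains both $\exists\mathbb R$ and $\Pi_2^p$.

We use the following standard normal form \cite{ss}. From $\Psi$ one can compute in polynomial time an integer polynomial $P$ of degree at most $4$ such that $\Psi(b,y)$ is equivalent to $\exists w\,P(b,y,w)=0$. To obtain it, write $\Psi$ as a positive combination of atoms $f=0$ and $f>0$, and replace $f>0$ by $fw^2-1=0$ with a fresh $w$. Express disjunctions by products and conjunctions by sums of squares, naming each intermediate result by a fresh variable. Finally, add the squares of the resulting quadratic equations.

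\begin{thm}[Complexity of Product Ternarisation]\label{thm:product}
For the Product t-norm with the standard negation:
\begin{enumerate}
\item It is $\exists\mathbb R$-complete to decide whether a given adjacent complete labelling of a given EHSAF lifts. Hardness holds for the grounded labelling of a DAF.
\item It is $\forall_{\mathrm B}\exists\mathbb R$-complete to decide whether a given EHSAF $\mathcal F$ satisfies $T_3(\Mod(\mathcal F))=\AC(\mathcal F)$. Hardness holds for DAFs.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Membership.} The equations \eqref{eq:ehsaf} and the condition $T_3(v)=\lambda$ form a quantifier-free formula of polynomial size. This gives membership in (1). By soundness, the equality in (2) says that every 3-valued labelling either is not adjacent complete or lifts. Coding each label by two bits gives a sentence \eqref{eq:sentence} of polynomial size.

\smallskip\noindent\textbf{Hardness.} Consider a sentence \eqref{eq:sentence}. After enlarging $y$, we may assume that $\Psi$ is $P(b,y)=0$ with $\deg P\le4$. The map $\rho(t)=(2t-1)/(t(1-t))$ sends $(0,1)$ onto $\mathbb R$. Put
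\[
\widetilde P(b,t)=P\bigl(b,\rho(t_1),\dots,\rho(t_n)\bigr)\prod_{i=1}^n\bigl(t_i(1-t_i)\bigr)^4.
\]
This is a polynomial with a formula of polynomial size. Indeed, in each monomial we replace $y_i^d$, for $0\le d\le4$, by $(2t_i-1)^d(t_i(1-t_i))^{4-d}$, and we build the coefficients from their binary expansions. For each $b$, the polynomial $P(b,\cdot)$ has a real zero iff $\widetilde P(b,\cdot)$ has a zero in $(0,1)^n$.

For (1), let $m=0$. Some complete labelling of $G_{\widetilde P}$ labels every input with $\frac12$, so the grounded labelling does too. By Lemma~\ref{lem:poly}, it lifts iff $P$ has a real zero.

For (2), apply Lemma~\ref{lem:poly} to
\[
Q(b,t)=\widetilde P(b,t)\prod_{j=1}^m(2b_j-1)\prod_{i=1}^nt_i(1-t_i).
\]
The equality holds for $G_Q$ iff every vector in $\{0,\frac12,1\}^{m+n}$ is the ternarisation of a zero of $Q$ in $[0,1]^{m+n}$. A vector with some $b_j=\frac12$ or some $t_i\in\{0,1\}$ is itself a zero. The remaining vectors are $(b,\frac12,\dots,\frac12)$ with $b\in\{0,1\}^m$. Such a vector is the ternarisation of a zero iff $\widetilde P(b,\cdot)$ has a zero in $(0,1)^n$. Hence the equality holds iff \eqref{eq:sentence} is true.
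\end{proof}

\subsection{The {\L}ukasiewicz T-Norm}

\begin{thm}[{\L}ukasiewicz Ternarisation]
Let $x\otimes y=\max\{0,x+y-1\}$.
\begin{enumerate}
\item For every continuous negation $N$, the pair $(\otimes,N)$ is neither sound nor weakly full.
\item For the standard negation, deciding whether a given adjacent complete labelling lifts is in P for DAFs and is NP-complete for EHSAFs.
\end{enumerate}
\end{thm}

\begin{proof}
(1) We have $C_k(e)=\max\{0,1-k(1-e)\}=0$ for large $k$. Apply Theorem~\ref{thm:weak}.

(2) Let $\lambda$ be a complete labelling of a DAF. Fix $v(a)=\lambda(a)$ whenever $\lambda(a)\ne\frac12$. The equations of these arguments then hold automatically. For every other argument, a lift must satisfy exactly
\[
0<v(a)<1,\qquad v(a)=1-\sum_{b\in\Att(a)}v(b).
\]
Linear programming decides this system in polynomial time. For an EHSAF, guess which branch of the maximum applies at each occurrence of $\otimes$ in \eqref{eq:ehsaf}. The remaining conditions are linear equations and inequalities, so the problem is in NP.

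For hardness, take a 3-CNF formula. Let complementary literals attack each other, and add a self-attacking argument $h$. For every clause $c$, add an argument $c$ and, for each $\ell\in c$, a support from $\{\ell,h\}$ to $c$. All elements except the clauses are prima-facie. The labelling with $1$ on interactions and $\frac12$ on arguments is adjacent complete. The models are the assignments with value $1$ on interactions and
\[
v(h)=\tfrac12,\qquad v(\bar\ell)=1-v(\ell),\qquad v(c)=\min\Bigl\{1,\sum_{\ell\in c}\max\{0,v(\ell)-\tfrac12\}\Bigr\}.
\]
In a lift, each clause has a literal of value greater than $\frac12$, and these literals are consistent. Conversely, given a satisfying assignment, give true literals the value $\frac34$ and false literals the value $\frac14$. Every clause then has value in $\{\frac14,\frac12,\frac34\}$, so we obtain a lift.
\end{proof}

The gap between DAFs and EHSAFs is consistent with Lemma~\ref{lem:flat}. For an unsound pair, a lift of a labelling of $\mathcal F$ may ternarise incorrectly on the new arguments of $\mathcal F^\flat$.

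\section{Related Work}

\subsection{Fuzzy Encodings of Argumentation Frameworks}

Fuzzy encodings were developed for DAFs in \cite{twz1} and for set attackers in \cite{twz2}. They were extended to EHSAFs in \cite{tang} and to frameworks with three kinds of support in \cite{tangquad}.
\begin{itemize}
\item \emph{Connection}: We take the framework, the equations and the ternarisation map from \cite{tang}. Corollary~\ref{cor:inv} contains its ternarisation theorem.
\item \emph{Difference}: The proof in \cite{tang} rests on two facts: $T_3$ respects the operations, and $\{0,\frac12,1\}$ is closed under them. Either fact can fail for an exact pair. Our conditions are necessary as well as sufficient, and they cover all continuous pairs.
\end{itemize}

\subsection{Equational Semantics}

With the standard negation, the G\"odel and Product cases of \eqref{eq:daf} are Gabbay's systems $Eq_{\max}$ and $Eq_{\mathrm{inverse}}$ \cite{gabbay}. Gabbay and Rodrigues \cite[Section~1]{gr} consider DAFs with the standard negation and a class of aggregation functions that includes the continuous zero-divisor-free t-norms. They show that solutions yield complete extensions and that every preferred extension is obtained. They also show that the minimum yields every complete extension, while the product does not.
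\begin{itemize}
\item \emph{Connection}: Fixing the decided arguments and applying Brouwer's theorem to the others is their method. We use it in Theorems~\ref{thm:full} and \ref{thm:weak}.
\item \emph{Difference}: The invariant interval $[p,N(p)]$ lets us lift labellings that are not maximal. The sets $Z$ and $W$ let us treat zero divisors and arbitrary continuous negations. Theorem~\ref{thm:product} determines how hard it is to tell which labellings the product loses.
\end{itemize}

\subsection{Translations and Complexity}

Representing interactions by new arguments is a standard device of meta-argumentation \cite{boella}. Letting an argument that stands for a set inherit the attackers of its members is familiar from translations of collective attacks \cite{flouris}. Lemma~\ref{lem:flat} combines these ideas in a form that preserves numerical values for every pair. The literal and clause arguments in Theorem~\ref{thm:conp} form the usual encoding of satisfiability in DAFs.

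Simulating polynomial equations by arithmetic gadgets is the standard route to $\exists\mathbb R$-hardness. Schaefer and \v{S}tefankovi\v{c} \cite{ss} prove $\exists\mathbb R$-completeness for decision problems about fixed points and Nash equilibria. Lemma~\ref{lem:poly} carries out such a simulation with unweighted attacks and also controls all complete labellings, as Theorem~\ref{thm:product}(2) requires.

\section{Conclusion}

Among continuous t-norms and continuous negations, conditions (S) and (L) describe exactly when ternarisation recovers the adjacent complete semantics of all finite EHSAFs. Each condition governs one inclusion, and each is already necessary for DAFs. For involutive negations they reduce to zero-divisor-freeness and the existence of a positive idempotent no larger than the fixed point. Non-involutive negations allow further exact semantics, including one based on the Product t-norm.

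Two questions remain open here. Our proofs use continuity throughout, so they do not classify t-norms that are only left-continuous. Also, for a general sound pair that is not exact, we prove only a coNP lower bound for deciding the correspondence on a given framework. We have determined the precise complexity of that problem for the Product t-norm with the standard negation.

\end{document}
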